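\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\mH}{\mathbf{H}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setI}{\mathcal{I}}
\newcommand{\setJ}{\mathcal{J}}
\newcommand{\setK}{\mathcal{K}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\defeq}{\triangleq}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Absdet-Pseudo-Codewords and \\
       Perm-Pseudo-Codewords: A Proof by Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}
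\maketitle

\begin{abstract}
  Any $m+1$ columns of a binary parity-check matrix with $m$ rows yield two
  unscaled pseudo-codewords, one made of absolute values of determinants and
  one made of permanents. We prove this result of Smarandache and Vontobel by
  exchanging two entries of a list. The one exchange gives the cone
  inequalities and the parity conditions for both vectors, directly from the
  definitions. We also show by an example that the cone inequalities can fail
  when permanents are replaced by Bethe permanents.
\end{abstract}

\begin{IEEEkeywords}
  Absdet-pseudo-codeword, fundamental cone, involution, matching,
  perm-pseudo-codeword.
\end{IEEEkeywords}

\section{Introduction}

In~\cite{SV}, Smarandache and Vontobel carried a codeword construction of
MacKay and Davey~\cite{MD} from the binary field over to the integers. Given
$m+1$ columns of a binary parity-check matrix with $m$ rows, they delete one
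column at a time and record either the absolute value of the determinant or
the permanent of what is left. Their main result~\cite[Theorems~8 and~9]{SV}
is that both vectors lie in the fundamental cone and reduce modulo $2$ to
codewords.

Their proof handles the two vectors by different means. For determinants, it
expands a bordered matrix with two equal rows into cofactors and then applies
the triangle inequality. For permanents, it expands each permanent along a
row, discards part of the resulting double sum, and reassembles the rest by a
second expansion. The parity of the permanents is then imported from the
determinants. The only later proof that we know of~\cite[Theorem~6]{S} repeats
the computation for permanents.

Can one argument do all of this? We show that it can: every check pairs off
certain matchings of the Tanner graph, and the result follows by counting the
pairs, once without signs and once with signs. This removes all three cofactor
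expansions, the bordered matrix, the double sum, and the congruence between
determinant and permanent. Beyond the definitions, the proof needs only the
fact that a transposition changes the sign of a permutation.

The exchange that produces the pairs is not new. With signs, it is the
cancellation in Zeilberger's combinatorial proof of Cramer's rule~\cite{Z}, so
that for determinants alone our argument is a short form of a known one.
Without signs, it is a move of Broder's Markov chain on
matchings~\cite{B,JS}, and it can be recognized in the terms that are kept in
the double sum of~\cite{SV}. The link with matchings is noted
in~\cite[Remark~15]{SV}. Our contribution is the observation that this pairing
alone proves both theorems in full.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:proof}
contains the entire proof. Section~\ref{sec:examples} illustrates the pairing
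and gives a counterexample to the conjectured analogue for Bethe
permanents~\cite{V}. Two further uses of the pairing appear in
Section~\ref{sec:properties}, and Section~\ref{sec:conclusions} sums up.

\section{Basic Notations and Definitions}
\label{sec:notation}

Throughout, $\mH = (h_{j,i})$ is an $m \times n$ parity-check matrix of a
binary linear code $\setC$, with $m < n$. Its rows (checks) are indexed by
$\setJ \defeq \{0,\ldots,m-1\}$ and its columns (bits) by $\setI \defeq
\{0,\ldots,n-1\}$. We put $\setI_j \defeq \{ i \mid h_{j,i} = 1 \}$, and we
write $\mH_{\setS}$ for the submatrix formed by the columns in $\setS
\subseteq \setI$. The Tanner graph joins check $j$ to the bits in $\setI_j$.

The entries of $\mH$ are regarded as the integers $0$ and $1$. For a square
matrix $\mathbf{T} = (t_{j,i})$, the permanent is $\sum_\sigma \prod_j
t_{j,\sigma(j)}$, summed over all permutations $\sigma$, and the determinant
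is the same sum with each term multiplied by $\sgn(\sigma)$. The sign of a
permutation, or of any list of distinct integers, is $-1$ raised to its number
of inversions.

\begin{definition}
  The fundamental cone $\setK(\mH)$ consists of the non-negative vectors
  $\vomega \in \mathbb{R}^n$ with
  \begin{equation}
    \omega_i \leq \sum_{i' \in \setI_j \setminus i} \omega_{i'}
    \qquad (j \in \setJ,\ i \in \setI_j).
    \label{eq:cone}
  \end{equation}
  An unscaled pseudo-codeword is an integer vector in $\setK(\mH)$ whose
  reduction modulo $2$ belongs to $\setC$.
\end{definition}

Adding $\omega_i$ to both sides of~\eqref{eq:cone}, we see that a non-negative
integer vector is an unscaled pseudo-codeword if and only if for every check
$j$ there is an integer $N$ with
\begin{equation}
  \sum_{i \in \setI_j} \omega_i = 2N
  \quad \text{and} \quad
  \omega_i \leq N \ \text{ for all } i \in \setI_j .
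  \label{eq:half}
\end{equation}
(This restatement also underlies the lifted fundamental cone of~\cite{KM}.)

\section{Absdet-Vectors and Perm-Vectors \\ Are Pseudo-Codewords}
\label{sec:proof}

We first recall the vectors of~\cite{SV} and name the objects that they count.
Fix a set $\setS \subseteq \setI$ of size $m+1$.

\begin{definition}
  For $i \in \setS$, let $\eta(i)$ be the number of elements of $\setS$ that
  are smaller than $i$, and put
  \[
    p_i \defeq \perm(\mH_{\setS \setminus i}), \qquad
    \nu_i \defeq (-1)^{\eta(i)} \det(\mH_{\setS \setminus i}).
  \]
  For $i \notin \setS$, put $p_i \defeq \nu_i \defeq 0$. The perm-vector, the
  det-vector, and the absdet-vector based on $\setS$ have the components
  $p_i$, $\nu_i$, and $|\nu_i|$, respectively.
\end{definition}

\begin{definition}
  An \emph{arrangement} is an ordering
  \[
    \va = (a_*, a_0, \ldots, a_{m-1})
  \]
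  of the elements of $\setS$ such that $a_j \in \setI_j$ for every check $j$.
  We call $a_*$ its \emph{free bit}, and we let $\setA_i$ be the set of
  arrangements with free bit $i$.
\end{definition}

In other words, an arrangement matches every check to its own neighboring bit
in $\setS$, and one bit is left over. For $i \in \setS$, the lists $(a_0,
\ldots, a_{m-1})$ with $\va \in \setA_i$ index exactly the non-zero terms in
the definitions of $\perm(\mH_{\setS \setminus i})$ and $\det(\mH_{\setS
\setminus i})$. Writing $i$ in front of such a list adds $\eta(i)$ inversions.
Hence
\begin{equation}
  p_i = |\setA_i|
  \qquad \text{and} \qquad
  \nu_i = \sum_{\va \in \setA_i} \sgn(\va).
  \label{eq:count}
\end{equation}
This also holds for $i \notin \setS$, where $\setA_i$ is empty.

\begin{theorem}[{\cite[Theorems~8 and~9]{SV}}]
  \label{thm:main}
  For every binary $m \times n$ parity-check matrix $\mH$ with $m < n$ and
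  every set $\setS$ of $m+1$ column indices, the perm-vector and the
  absdet-vector based on $\setS$ are unscaled pseudo-codewords of $\mH$.
\end{theorem}

\begin{IEEEproof}
  We verify~\eqref{eq:half} for a fixed check $j$. Let $\setB$ be the set of
  arrangements whose free bit lies in $\setI_j$. For $\va \in \setB$, the
  entries $a_*$ and $a_j$ are distinct elements of $\setI_j$. Exchanging them
  therefore gives another member of $\setB$, and exchanging them again
  restores $\va$. Thus \emph{$\setB$ splits into pairs, and the two members of
  a pair have different free bits and opposite signs.}

  For the perm-vector, let $N$ be the number of pairs. By~\eqref{eq:count},
  $\sum_{i \in \setI_j} p_i = |\setB| = 2N$. For $i \in \setI_j$, the set
  $\setA_i \subseteq \setB$ contains at most one member of each pair, so $p_i
  \leq N$.

  For the absdet-vector, the signs cancel within each pair,
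  so~\eqref{eq:count} gives
  \begin{equation}
    \sum_{i \in \setI_j} \nu_i = 0 .
    \label{eq:kernel}
  \end{equation}
  Let $N$ be the sum of the positive terms in~\eqref{eq:kernel}. The negative
  terms then sum to $-N$, so $\sum_{i \in \setI_j} |\nu_i| = 2N$ and $|\nu_i|
  \leq N$ for all $i \in \setI_j$.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

Our first example displays the pairs for a small code from~\cite{SV}.

\begin{example}
  Take $\mH = \left[ \begin{smallmatrix} 1&1&1&0 \\ 0&1&1&1 \end{smallmatrix}
  \right]$ and $\setS = \{0,1,2\}$. The arrangements, written as words $a_*
  a_0 a_1$, are $012$, $021$, $102$, and $201$, with signs $+$, $-$, $-$, and
  $+$. The perm-vector is therefore $(2,1,1,0)$ and the det-vector is
  $(0,-1,1,0)$. Check $0$ forms the pairs $\{012, 102\}$ and $\{021, 201\}$,
  and check $1$ forms the single pair $\{102, 201\}$.
\end{example}

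The pairing relies on counting matchings exactly, and our second example shows
that the conclusion can fail for a standard approximate count. For a square
zero-one matrix $\mathbf{T}$ with positive permanent, the Bethe
permanent~\cite[Section~III]{V} is
\[
  \perm_{\mathrm{B}}(\mathbf{T})
    = \max_{\gamma} \prod_{j} \prod_{i}
        \frac{(1-\gamma_{j,i})^{1-\gamma_{j,i}}}
             {\gamma_{j,i}^{\gamma_{j,i}}} ,
\]
where $0^0 = 1$ and $\gamma$ ranges over the doubly stochastic matrices that
vanish wherever $\mathbf{T}$ does. Vontobel~\cite[Conjecture~63]{V}
conjectured that the perm-vector stays in $\setK(\mH)$ when $\perm$ is
replaced by $\perm_{\mathrm{B}}$. (Although~\cite{V} refers to~\cite{S} for a
proof, the current version of~\cite{S} proves only special cases. We know of
no earlier counterexample.)

\begin{example}
  Let $\setS = \{0, \ldots, 6\}$ and $b_i \defeq
  \perm_{\mathrm{B}}(\mH_{\setS \setminus i})$, where
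  \[
    \mH =
    \begin{bmatrix}
      1&0&1&1&1&0&0 \\
      0&1&1&1&0&0&0 \\
      0&1&1&1&0&0&0 \\
      0&1&0&0&0&1&1 \\
      0&0&0&0&1&1&1 \\
      0&0&0&0&1&1&1
    \end{bmatrix} .
  \]
  At check $0$, the conjecture requires $b_0 \leq b_2 + b_3 + b_4$.

  Consider the factor contributed by a row of $\gamma$ whose entries are $x$,
  $y$, $z$ and otherwise zero, so that $x+y+z = 1$. If one of $x$, $y$, $z$
  vanishes, numerator and denominator agree and the factor is $1$. At an
  interior maximum, the Lagrange condition reads $x(1-x) = y(1-y) = z(1-z)$.
  Since $x(1-x) - y(1-y) = (x-y)z$, and symmetrically, this forces $x = y = z
  = 1/3$, where the factor is $4/3$. So $4/3$ is the maximum.

  The matrix $\mH_{\setS \setminus 0}$ has three ones in every row and column.
  Taking $\gamma = \frac13 \mH_{\setS \setminus 0}$ gives $b_0 \geq (4/3)^6$.

  Now delete a column $i \in \{2,3,4\}$, keeping the labels of the others.
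  Column $0$ forces $\gamma_{0,0} = 1$. If $i \in \{2,3\}$, rows $1$ and $2$
  are confined to columns $1$ and $3$ and use them up, so $\gamma_{3,1} = 0$.
  If $i = 4$, rows $4$ and $5$ are confined to columns $5$ and $6$ and use
  them up, so $\gamma_{3,1} = 1$. In each case, four rows of $\gamma$ have at
  most two non-zero entries and the other two have at most three. Therefore
  \[
    b_2 + b_3 + b_4 \leq 3 \, (4/3)^2 < (4/3)^6 \leq b_0 ,
  \]
  because $(4/3)^4 = 256/81 > 3$. The conjecture is thus false.
\end{example}

\section{Properties of the Pairing}
\label{sec:properties}

We return to general $\mH$ and $\setS$ and derive two more known facts from
the proof of Theorem~\ref{thm:main}.

\begin{remark}
  By~\cite[Theorem~4.4]{KLVW}, every unscaled pseudo-codeword counts, bit by
  bit, the ones of a codeword in a finite cover of the Tanner graph. For the
  perm-vector, the pairs describe such a cover directly.

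  Take $M \geq 1$ copies of every node, where $M$ is at least the number of
  arrangements. Label $p_i$ copies of bit $i$ by the members of $\setA_i$.
  Give them the value $1$, and give the other copies the value $0$. Assign to
  each pair formed by check $j$ its own copy of that check, and join this copy
  to the two members of the pair. These members have different free bits, so
  above each edge $(j,i)$ we obtain a matching, and it meets all labeled
  copies of bit $i$. Extend it to a perfect matching between the copies of $j$
  and the copies of $i$. In the resulting $M$-fold cover, every check sees
  either two ones or none.
\end{remark}

\begin{remark}
  Equation~\eqref{eq:kernel} also yields the Gaussian description of the
  absdet-vector in~\cite[Theorem~19]{SV}. For $\varepsilon > 0$, let the
  random vector $\mathbf{U}$ in $\mathbb{R}^n$ have a density proportional to
  $\exp\bigl( -\frac12 \varepsilon^2 \|\mathbf{u}\|_2^2 - \frac12 \|\mH
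  \mathbf{u}\|_2^2 \bigr)$. Let $\sigma_i(\varepsilon)$ be the conditional
  standard deviation of $U_i$ given the components outside $\setS$. That
  theorem states that $|\nu_i| = \lim_{\varepsilon \to 0} c(\varepsilon)
  \sigma_i(\varepsilon)$ for some factor $c(\varepsilon)$ that does not depend
  on $i$.

  One may take $c(\varepsilon) = \varepsilon \|\vnu\|_2$. (The proof
  in~\cite{SV} uses a different factor.) Both sides vanish if $i \notin \setS$
  or $\vnu = \mathbf{0}$. Otherwise $\mH_{\setS}$ has real rank $m$, so
  by~\eqref{eq:kernel} its kernel is spanned by the restriction of $\vnu$ to
  $\setS$. The conditional covariance matrix is $\mathbf{R} = (\varepsilon^2
  \mathbf{I} + \mH_{\setS}^\tr \mH_{\setS})^{-1}$, and diagonalizing it shows
  that $\varepsilon^2 \mathbf{R}$ tends to the orthogonal projection onto this
  kernel. The diagonal entries give $\varepsilon^2 \sigma_i^2(\varepsilon) \to
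  \nu_i^2 / \|\vnu\|_2^2$, as required.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

A check that is adjacent to the free bit of a matching can trade its own bit
for the free one. This exchange pairs off the matchings concerned, and
counting the pairs shows that both the perm-vector and the absdet-vector are
unscaled pseudo-codewords. The same pairs supply a graph cover that realizes
the perm-vector. With Bethe permanents in place of exact counts, the vector
need not lie in the fundamental cone.

\end{document}
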